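\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dv}{div}

\title{On the Price of Classical Inference in Response-Adaptive Multi-Treatment Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

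\begin{document}
\maketitle

\begin{abstract}
Response-adaptive randomization (RAR) is meant to help patients or to raise power, ideally without changing the analysis of the trial. We study how far these aims are compatible. We allow arbitrary RAR designs with a fixed number $K$ of arms and exponential-family responses, and we let $n\to\infty$ with means within $O(n^{-1/2})$ of a baseline.

First, we characterize the designs under which the usual standardized sample means are asymptotically normal at all such parameters. For an arm with a positive limiting share of the patients, this holds if and only if the limit law of that share does not depend on the arm's own mean. Normality for every arm therefore rules out any first-order benefit to patients, on average over i.i.d.\ effects.

Second, we consider Pearson's homogeneity test. For designs insensitive to a common shift of the means, a $\chi^2$ null limit forces the integrated type~II error to be at least that of equal randomization. For $K\ge3$, gains become possible when the ordinary $p$-value is only required to be valid at every level. We construct two-stage designs with this property that approach the efficiency of the optimal sparse allocation as the level tends to zero, and others that beat equal randomization on any given compact sets of levels and of nonzero effects. When only the last fraction $\eps$ of the patients is allocated adaptively, we find the best maximin power over all designs and tests to first order in $\eps$, and we show that Pearson's test attains it.
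\end{abstract}

\section{Introduction}

A trial with equal randomization comes with a standard analysis: normal confidence intervals for the means, and a chi-square test of their equality. Response-adaptive randomization (RAR) uses the accumulating outcomes to send more patients to the better or the more informative arms. Much of the debate about RAR, reviewed by \citet{robertson}, concerns whether it can do so while the standard analysis remains correct.

The classical answer is a sufficient condition. If the sample size of each arm is asymptotically deterministic, the standardized sample means are asymptotically normal \citep{laiwei,hrz}. This covers designs that track a smooth positive target, such as ERADE \citep{erade}, and also the UCB algorithm \citep{khamaru}. Normality is known to fail for particular bandit algorithms \citep{zjm}, and \citet{praharaj} show that a class of minimax optimal algorithms violates the sufficient condition. The usual remedy is to change the statistic \citep{hadad}.

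The question becomes acute for sparse targets. \citet{ydk} extend ERADE to $K$ arms and add forced exploration in order to track such targets. Their main example is the allocation of \citet{tymo}, which maximizes the noncentrality of the homogeneity test by using only the best and the worst arm. They state that the componentwise central limit theorem (their Lemma~4.5) and the $\chi^2$ limit of Pearson's statistic (their Lemma~6.1) hold as soon as every arm is sampled infinitely often. This would make the standard analysis free of charge. Yet in their simulations the optimal target gives a conservative test with less power than equal randomization. Infinite sampling is in fact not enough for either conclusion (Remark~\ref{rem:counter}). We ask which designs do satisfy these two conclusions, and what such designs can achieve.

\paragraph*{Contributions}
We work with exponential-family responses, fixed $K$, and local alternatives, that is, means that differ from a baseline by $O(n^{-1/2})$. This is the scale of the effects for which a trial is powered.

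Our first result is a converse to the classical sufficient condition. When the limiting shares are positive, Theorem~\ref{thm:clt} gives a necessary and sufficient condition for the componentwise CLT to hold under every local alternative. The necessity part also covers vanishing shares. For one arm, the condition says that its share does not respond to its own mean. If that share is bounded below, the condition already follows when the usual intervals never undercover for an open range of confidence levels (Theorem~\ref{thm:cover}). As a consequence, a design with the CLT for every arm treats patients no better than equal randomization to first order, on average over i.i.d.\ effects (Corollary~\ref{cor:benefit}).

Our second group of results separates two requirements on Pearson's statistic. A design is \emph{exactly calibrated} if the null limit is $\chi^2_{K-1}$, and \emph{valid} if the null limit is stochastically at most $\chi^2_{K-1}$. For regular designs, those insensitive to a common shift of the means, exact calibration implies a conservation law: integrated over all alternatives, the type~II error is at least that of equal randomization (Theorem~\ref{thm:conservation}). For $K\ge3$ the two requirements have very different costs.
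\begin{itemize}
\item As the level tends to zero, valid designs come arbitrarily close to the efficiency of the Tymofyeyev allocation. Regular exactly calibrated designs with shares bounded below cannot (Theorem~\ref{thm:oracle}).
\item Given compact sets of levels and of nonzero effects, one valid design makes Pearson's test more powerful than under equal randomization at all of them (Theorem~\ref{thm:uniform}).
\item Suppose that only the last fraction $\eps$ of the patients is allocated adaptively, and let $\eps\to0$. In terms of maximin power, each of these patients is worth at most $\gamma_K$ equally allocated ones, whatever the test, where $\gamma_3\approx1.83$ and $\gamma_4\approx2.27$. Valid designs attain $\gamma_K$ with Pearson's test, while for regular exactly calibrated designs the value is $1$ (Theorem~\ref{thm:sharp}).
\end{itemize}

Several earlier works compare equal allocation with its competitors. \citet{kiefer} showed that the optimality properties of symmetric designs can fail once the design itself is drawn at random. \citet{armstrong} bounds the gain from adaptation for a single contrast. \citet{iqw} show that, with at least three Gaussian arms, adaptive designs improve on the error exponent of equal allocation for best-arm identification. \citet{demo} raise the power of global tests by adaptive sampling, using statistics built for that purpose. In contrast, our designs must work with the ordinary statistic and its ordinary critical values.

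On the technical side, we use the local likelihood expansion for adaptive experiments, as in \citet{armstrong} and \citet{hirano}. Integrating or differentiating the likelihood identity in the parameter to study studentized estimators goes back to \citet{woodroofe} and \citet{coad}. Our new step is to read the CLT as a statement about line integrals, which can be inverted as for the Radon transform \citep{helgason}. The conservation law combines the invariant likelihood, used for two arms by \citet{rs}, with a volume computation in the style of \citet{pratt}. Estimating the best experiment before running it is the idea of \citet{chernoff}. What Theorem~\ref{thm:oracle} adds is validity at all levels and the impossibility under exact calibration.

\paragraph*{Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:clt} treats the componentwise CLT and Section~\ref{sec:pearson} treats Pearson's test. Full proofs are in the appendices.

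\section{Model, Notation, and Assumptions}\label{sec:model}

A trial assigns $n$ patients sequentially to the arms in $[K]=\{1,\dots,K\}$, with $K\ge2$ fixed.

\paragraph*{Designs}
A \emph{design} specifies an RAR procedure for each $n$. The arm of each patient is drawn from a distribution that may depend on $n$, on all earlier assignments and responses, and on external randomization. We write $N_{n,k}$ for the final sample size of arm $k$ and $\hat\theta_{n,k}$ for its sample mean.

\paragraph*{Arm distributions and local alternatives}
\begin{description}
\item[Condition A] The responses of each arm are i.i.d.\ from a one-parameter natural exponential family, the same for all arms. It is indexed by its mean $\theta$ in an open interval and has variance $\sigma^2(\theta)>0$.
\end{description}
This includes Bernoulli responses. Fix a baseline $(\theta_1,\dots,\theta_K)$. For $h\in\R^K$, let $\P_{n,h}$ be the law of the trial when arm $k$ has mean $\theta_k+\sigma(\theta_k)h_k\sqrt{K/n}$. Define
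\[
\tau_{n,k}=\frac{KN_{n,k}}{n},\qquad
Z_{n,k}=\frac{\sqrt{N_{n,k}}\,(\hat\theta_{n,k}-\theta_k)}{\sigma(\theta_k)},\qquad
S_{n,k}=\sqrt{\tau_{n,k}}\,Z_{n,k},
\]
with $Z_{n,k}=0$ if $N_{n,k}=0$. We call $\tau_{n,k}$ the \emph{share} of arm $k$. The shares sum to $K$, and under equal randomization they tend to $1$. Under $\P_{n,h}$, the standardized estimation error of arm $k$ is
\[
Z_{n,k}(h)=Z_{n,k}-h_k\sqrt{\tau_{n,k}}.
\]
\begin{description}
\item[Condition B] Under $\P_{n,0}$, the vector $(\tau_n,S_n,Z_n)$ converges in distribution to some $(\tau,S,Z)$ in $\R^K\times\R^K\times[-\infty,\infty]^K$.
\end{description}
Every design satisfies Condition~B along a subsequence, since $\E_{n,0}|S_n|^2=K$. For the same reason, we may add any tight statistic, such as a test, to this vector. Let $\P_0$ be the limit law. By Lemma~\ref{lem:limit}, the limit law under $\P_{n,h}$ is $\P_h$, where
\begin{equation}\label{eq:L}
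\frac{d\P_h}{d\P_0}=L(h):=\exp\Big(h\cdot S-\frac12\sum_k\tau_kh_k^2\Big).
\end{equation}
We set $Z_k(h)=Z_k-h_k\sqrt{\tau_k}$. \emph{Conditions A and B are assumed in all statements.}

\paragraph*{Pearson's statistic}
The baseline is \emph{homogeneous} if $\theta_1=\dots=\theta_K$. In that case, with $\tilde\theta_n$ the mean of all responses,
\[
\mathcal X_n=\sum_k\frac{N_{n,k}(\hat\theta_{n,k}-\tilde\theta_n)^2}{\sigma^2(\tilde\theta_n)}
\ \xrightarrow{\mathcal D}\ Q:=|Z|^2-\frac{(\one\cdot S)^2}{K},
\]
where $\one=(1,\dots,1)$. Let $H=\one^\perp$ be the space of contrasts, $d=K-1$ its dimension, and $P$ the orthogonal projection on $H$. The score and the information for contrasts are
\[
Y=S-\frac{\one\cdot S}{K}\,\tau\in H,\qquad C=\mathrm{diag}(\tau)-\frac{\tau\tau^\top}{K}.
\]
As an operator on $H$, $C$ has determinant $\prod_k\tau_k$. If all shares are positive, then $Q=Y^\top C^{-1}Y$.

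A design has \emph{burn-in $1-\eps$} if each arm receives $(1-\eps)n/K+o_p(n)$ of the first $\lfloor(1-\eps)n\rfloor$ patients. We then write $X$ for the limit of the analogue of $Z_n$ computed from these patients, and $z=PX$.
\begin{description}
\item[Condition C (regularity)] The baseline is homogeneous. For every $h$, the law of $(Y,\tau,Q)$ under $\P_{h+c\one}$ does not depend on $c\in\R$. When a burn-in is specified, the same holds for $(z,Y,\tau,Q)$.
\end{description}
Condition~C says that the design does not exploit knowledge of the common mean to within $n^{-1/2}$. It holds when $\tau$ is a positive constant vector, and for the designs that we construct. It is assumed only where stated.

\paragraph*{Notation}
We write $G$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$. The density of $\N(h,I)$ on $H$ is $\varphi_h$. For $\delta\in(0,1)$, $r_\delta^2$ is the upper $\delta$-quantile of $\chi^2_d$, and $\Pi_\delta(\lambda)=\P(\chi^2_d(\lambda)>r_\delta^2)$. Thus Pearson's test has limiting power $\Pi_\delta(|h|^2)$ at $h\in H$ under equal randomization.

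\section{Designs with a Componentwise CLT}\label{sec:clt}

\subsection{Main Asymptotic Results}

\begin{definition}
A nonempty set of arms $A$ satisfies the \emph{local CLT} if, for every $h\in\R^K$, the vector $(Z_{n,k}(h))_{k\in A}$ converges to $\N(0,I)$ under $\P_{n,h}$.
\end{definition}

Any CLT that holds uniformly near the baseline implies the local CLT. We write $\tau_B=(\tau_k)_{k\in B}$ and $\partial_B=\prod_{k\in B}\partial/\partial h_k$.

\begin{theorem}[Characterization]\label{thm:clt}
If $A$ satisfies the local CLT, then
\begin{equation}\label{eq:nofeedback}
\partial_B\,\E_h f(\tau_B)=0\quad\text{for all nonempty $B\subseteq A$, all bounded measurable $f$ and all $h$.}
\end{equation}
Conversely, if $\tau_k>0$ a.s.\ for all $k\in A$, then \eqref{eq:nofeedback} implies the local CLT. In particular, an arm $k$ with $\tau_k>0$ a.s.\ satisfies the local CLT if and only if the law of $\tau_k$ under $\P_h$ does not depend on $h_k$.
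\end{theorem}

One might hope to escape this condition by accepting intervals that are merely conservative. This is not possible for an arm that is guaranteed a fraction of the patients.

\begin{theorem}[Conservative intervals]\label{thm:cover}
Assume that $\tau_k\ge c$ a.s.\ for some $c>0$. Suppose that, for all $x$ in some nonempty open interval of $(0,\infty)$ and all $h\in\R^K$,
\[
\limsup_{n\to\infty}\P_{n,h}\big(|Z_{n,k}(h)|>x\big)\le\P(|G|>x).
\]
Then the law of $\tau_k$ under $\P_h$ does not depend on $h_k$, and arm $k$ satisfies the local CLT.
\end{theorem}

For example, if the share of such an arm responds in any way to its own mean, then its usual interval undercovers at some local alternative and at some confidence level between $94\%$ and $96\%$.

At a homogeneous baseline $\theta\one$, the expected total response of the patients is
\[
n\theta+\sigma(\theta)\sqrt{n/K}\,\big(\E_h[\tau\cdot h]+o(1)\big).
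\]
The regret is the difference between $n$ times the largest mean and the expected total response.

\begin{corollary}[No patient benefit]\label{cor:benefit}
Suppose that the baseline is homogeneous and that each single arm satisfies the local CLT. If $h_1,\dots,h_K$ are drawn i.i.d.\ from any law with finite mean $\mu$, then the average of $\E_h[\tau\cdot h]$ equals $K\mu$, its value under equal randomization. Moreover, the worst-case regret divided by $\sqrt n$ tends to infinity.
\end{corollary}

Condition \eqref{eq:nofeedback} still allows the shares of some arms to respond to the means of others. For regular designs, this takes four arms.

\begin{corollary}\label{cor:four}
Under Condition C, if $K\le3$ and $[K]$ satisfies the local CLT, then the law of $\tau$ does not depend on $h$. This conclusion fails for every $K\ge4$.
\end{corollary}

\subsection{Proof Sketch}

For fixed data, the point $(h_k,Z_k(h))$ moves along a line of slope $-\sqrt{\tau_k}$ as $h_k$ varies, and the likelihood is proportional to $\varphi(Z_k(h))$. Given a function $\kappa$ on the plane, consider
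\[
\int\E_h\Big[\frac{\kappa(h_k,Z_k(h))}{\varphi(Z_k(h))}\Big]\,dh_k .
\]
Under the local CLT, this equals $\iint\kappa$. By Fubini's theorem, it is also a weighted average of the integrals of $\kappa$ along the random line. Lemma~\ref{lem:radon} constructs functions $\kappa$ of total integral zero whose line integrals select a prescribed set of slopes. The resulting identities say that the law of the slope does not depend on $h_k$. The details are in Appendix~\ref{app:clt}.

\section{Designs Calibrated for Pearson's Test}\label{sec:pearson}

In this section the baseline is homogeneous. The power of Pearson's test at level $\delta$ is $\P_h(Q>r_\delta^2)$.

\begin{definition}
A design is \emph{exactly calibrated} if $Q\sim\chi^2_d$ under $\P_0$. It is \emph{valid} if $\P_0(Q>r_\delta^2)\le\delta$ for every $\delta\in(0,1)$.
\end{definition}

\subsection{A Conservation Law}

\begin{theorem}\label{thm:conservation}
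Under Condition C, an exactly calibrated design satisfies, for every $\delta\in(0,1)$,
\[
\int_H\P_h(Q\le r_\delta^2)\,dh\ \ge\ \int_H\big(1-\Pi_\delta(|h|^2)\big)\,dh .
\]
Equality holds if and only if $\tau=\one$ a.s.\ on the event $\{Q\le r_\delta^2\}$.
\end{theorem}

Any power that such a design gains at some alternatives is therefore lost at others. We compare exactly calibrated designs with two families of two-stage designs. Neither family uses the baseline, and their limit laws are the same at every homogeneous baseline.

\begin{definition}[Best-and-Worst design]
For $\beta\in(0,1)$, the design $\mathrm{BW}(\beta)$ allocates the first $\lfloor\beta n\rfloor$ patients equally. It splits the others equally between the two arms with the largest and the smallest sample mean at that time.
\end{definition}

\begin{definition}[Late Targeting Strategy]
For $\eps\in(0,1)$ and a continuous map $\pi$ from $H$ to the probability simplex, the design $\mathrm{LTS}(\eps,\pi)$ allocates the first $m=\lfloor(1-\eps)n\rfloor$ patients equally. From these patients it computes $z_n=\sqrt{m/K}\,P\hat\theta/\sigma(\tilde\theta)$. It then draws one arm from the distribution $\pi(z_n)$ and assigns the remaining patients to that arm.
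\end{definition}

\subsection{Stringent Levels}

Near a homogeneous baseline, the Tymofyeyev allocation gives half of the patients to each of the two extreme arms. Its noncentrality at $g\in H$ is
\[
I^*(g)=\frac K4\Big(\max_kg_k-\min_kg_k\Big)^2 .
\]
The ratio $I^*(g)/|g|^2$ lies between $1$ and $K/2$. As $\delta\to0$, the power of equal randomization at $h=r_\delta g$ tends to $1$ if $|g|>1$ and to $0$ if $|g|<1$. The promise of the optimal allocation is to replace $|g|^2$ by $I^*(g)$ in this statement. Below, the limit $\delta\to0$ is taken after $n\to\infty$.

\begin{theorem}[Inheriting the optimal power]\label{thm:oracle}
Let $K\ge3$.
\begin{enumerate}[label=(\roman*)]
\item For each $\delta$, take any design and any test whose limiting level is at most $\delta$ at all $h\in\R\one$. If $I^*(g)<1$, the power at $r_\delta g$ tends to $0$.
\item For all sufficiently small $\beta$, the design $\mathrm{BW}(\beta)$ is valid. If $(1-\beta)I^*(g)>1$, the power of Pearson's test at $r_\delta g$ under this design tends to $1$.
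\item Fix $c>0$. For each $\delta$, take an exactly calibrated design that satisfies Condition C and $\min_k\tau_k\ge c$ a.s. Suppose that the power of Pearson's test at $r_\delta g$ tends to $1$ for all $g$ outside a measurable set $\Omega\subseteq H$. Then $\vol(\Omega)\ge\vol\{|g|\le1\}$. In particular, for all $\beta$ below a constant depending only on $K$, these designs do not have the power property in (ii).
\end{enumerate}
\end{theorem}

Part (i) is a standard change-of-measure bound, included as the benchmark.

\begin{remark}[Infinite sampling is not enough]\label{rem:counter}
The proof shows that, for small $\beta$, the design $\mathrm{BW}(\beta)$ is strictly conservative at every level. Hence $\E_0Q<d$ and $\E_0|Z|^2=\E_0Q+1<K$. Run this design afresh on successive blocks of patients ending at times $n_j$, with $n_j/n_{j+1}\to0$. This gives a single RAR procedure that samples every arm infinitely often. Along $(n_j)$, under the null hypothesis, it has the limits of $\mathrm{BW}(\beta)$. So Lemmas 4.5 and 6.1 of \citet{ydk} need a further assumption. Their conclusions remain true for smooth positive targets, for which $\tau$ is a positive constant vector.
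\end{remark}

\subsection{Conventional Levels}

Valid designs also gain power at fixed levels, in all directions at once.

\begin{theorem}[Uniform gain]\label{thm:uniform}
Let $K\ge3$, $0<\delta_1<\delta_2<1$ and $0<\lambda_1<\lambda_2<\infty$. There are a valid Late Targeting Strategy and a constant $\eta>0$ such that
\[
\P_h(Q>r_\delta^2)\ \ge\ \Pi_\delta\big((1+\eta)|h|^2\big)
\]
for all $\delta\in[\delta_1,\delta_2]$ and all $h\in H$ with $\lambda_1\le|h|^2\le\lambda_2$.
\end{theorem}

The right-hand side is the power of equal randomization with $(1+\eta)n$ patients. To quantify the value of late adaptation, let
\[
\gamma_K=K\,\E\max_ku_k^2,\qquad u\text{ uniform on the unit sphere of }H .
\]
For $K=3$, we have $3\max_ku_k^2=1+\cos t$ with $t$ uniform on $[-\pi/3,\pi/3]$. For $K=4$, $2\max_k|u_k|$ is the $\ell^1$ norm of a uniform point on the unit sphere of $\R^3$. Hence
\[
\gamma_3=1+\frac{3\sqrt3}{2\pi},\qquad\gamma_4=1+\frac4\pi .
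\]

\begin{theorem}[The value of late adaptation]\label{thm:sharp}
Fix $K\ge3$, $\delta\in(0,1)$ and $\lambda>0$. Consider designs with burn-in $1-\eps$ and alternatives $h\in H$ with $|h|^2=\lambda$. As $\eps\to0$, the following hold, with remainders in (i) and (iii) that are uniform over designs and tests.
\begin{enumerate}[label=(\roman*)]
\item For any design and any test of limiting level at most $\delta$, the average power over these alternatives, and hence the minimum power, is at most
\[
\Pi_\delta(\lambda)+(\gamma_K-1)\,\lambda\Pi_\delta'(\lambda)\,\eps+o(\eps).
\]
\item There are valid Late Targeting Strategies under which the minimum power of Pearson's test attains this bound.
\item Under any exactly calibrated design that satisfies Condition C, the average power of Pearson's test is $\Pi_\delta(\lambda)+o(\eps)$.
\end{enumerate}
\end{theorem}

\subsection{Proof Sketch}

For a Late Targeting Strategy, let $\bar\Gamma(r)$ be the average of $K\sum_k\pi_k(ru)u_k^2-1$ over unit vectors $u$. It measures how strongly the design favours deviant arms when the interim statistic equals $r^2$. To first order in $\eps$, the type~I error at threshold $r^2$ changes by a negative multiple of $(r^d\bar\Gamma)'$. Where this derivative vanishes, the average power changes by a positive multiple of $\bar\Gamma(r)$. Exact calibration at first order forces $r^d\bar\Gamma$ to be constant, hence zero. Validity only asks that it be nondecreasing. So it can rise at small $r$, where $p$-values are large, and stay constant at the levels of interest. The details are in Appendix~\ref{app:pearson}.

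\section{Conclusion}

Under local alternatives, the three forms of classical inference studied here have different prices. Normality of the standardized means prevents each arm's share from responding to its own mean. For regular designs, an exact $\chi^2$ null limit prevents any net gain in the power of Pearson's test. Validity of the same test at all levels costs nothing to first order, both at stringent levels and for late adaptation.

Our results are asymptotic, and we make no claim about particular sample sizes. We have not determined the best power of a fully sequential valid design at a fixed level. It also remains to characterize the designs under which the standardized treatment differences, rather than the means, are asymptotically normal.

\appendix

\section{Supporting Proofs for the Componentwise CLT}\label{app:clt}

We use the convention $\hat\psi(\xi)=\int e^{-i\xi t}\psi(t)\,dt$. Let $\mathcal S_0$ be the space of functions $\psi$ with $\hat\psi\in C_c^\infty(\R\setminus\{0\})$. It is dense in $L^1_0=\{\psi\in L^1(\R):\int\psi=0\}$. Indeed, a bounded function that annihilates $\mathcal S_0$ has Fourier transform supported at the origin, so it is a polynomial and hence a constant.

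By Lemma~\ref{lem:limit}, $S$ has all exponential moments. This justifies differentiation in $h$ under the expectations below.

\begin{lemma}[Prescribed line integrals]\label{lem:radon}
Let $\psi\in\mathcal S_0$ and $f\in C_c^\infty((0,\infty))$, with $f(0)=0$. There is a Schwartz function $\kappa$ on $\R^2$, even in its second variable, such that $\iint\kappa=0$ and
\begin{equation}\label{eq:radon}
\int\kappa(t,y-at)\,dt=f(a^2)\int\psi(t)\,\varphi(y-at)\,dt\qquad\text{for all }a\ge0,\ y\in\R .
\end{equation}
\end{lemma}

\begin{proof}
Define $\hat\kappa(\xi,\eta)=\hat\psi(\xi)f(\xi^2/\eta^2)e^{-\eta^2/2}$ for $\eta\ne0$, and $\hat\kappa(\xi,0)=0$. On the support of this function, both $|\xi|$ and $|\xi/\eta|$ are bounded away from $0$ and $\infty$. So $\hat\kappa\in C_c^\infty(\R^2)$. It is even in $\eta$ and vanishes at the origin. The two sides of \eqref{eq:radon} are continuous and integrable in $y$. Their Fourier transforms are $\hat\kappa(a\eta,\eta)$ and $f(a^2)\hat\psi(a\eta)e^{-\eta^2/2}$, which are equal.
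\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

Under either hypothesis, $Z_k$ is finite a.s.\ for $k\in A$, and $S_k=\sqrt{\tau_k}Z_k$. For $B\subseteq A$ we can therefore write
\begin{equation}\label{eq:factor}
L(h)=L'\prod_{k\in B}\frac{\varphi(Z_k(h))}{\varphi(Z_k)},
\end{equation}
where $L'$ does not depend on $h_B$ and $\E_0L'=1$.

\medskip\noindent\textbf{Necessity.}
Fix $B$ and the coordinates of $h$ outside $B$. For $k\in B$, take $\psi_k$, $f_k$ and $\kappa_k$ as in Lemma~\ref{lem:radon}. By the local CLT,
\[
\int\E_h\Big[\prod_{k\in B}\frac{\kappa_k(h_k,Z_k(h))}{\varphi(Z_k(h))}\Big]dh_B=\prod_{k\in B}\iint\kappa_k=0 .
\]
The same computation with $|\kappa_k|$ gives a finite value, so Fubini's theorem applies. By \eqref{eq:factor} and \eqref{eq:radon}, the left-hand side equals
\begin{align*}
&\E_0\Big[L'\prod_{k\in B}\frac1{\varphi(Z_k)}\int\kappa_k(t,Z_k-t\sqrt{\tau_k})\,dt\Big]\\
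&\qquad=\E_0\Big[L'\prod_{k\in B}\frac{f_k(\tau_k)}{\varphi(Z_k)}\int\psi_k(t)\varphi(Z_k-t\sqrt{\tau_k})\,dt\Big]
=\int m(h)\prod_{k\in B}\psi_k(h_k)\,dh_B,
\end{align*}
where $m(h)=\E_h\prod_{k\in B}f_k(\tau_k)$. Since $m$ is bounded, the last integral vanishes for all $\psi_k\in L^1_0$. Taking each $\psi_k$ to be the derivative of a test function gives $\partial_Bm=0$.

For each $h$, the map
\[
f\mapsto\partial_B\E_hf(\tau_B)=\E_h\Big[f(\tau_B)\prod_{k\in B}(S_k-\tau_kh_k)\Big]
\]
is integration against a finite signed measure. We have shown that this measure vanishes on $(0,\infty)^B$. It also vanishes on each set $\{\tau_k=0\}$, $k\in B$, because $S_k=0$ there. This proves \eqref{eq:nofeedback}.

\medskip\noindent\textbf{Sufficiency.}
Let $\mathrm{He}_j$ be the Hermite polynomials, so that $\varphi^{(j)}=(-1)^j\mathrm{He}_j\varphi$. Fix a nonempty $B\subseteq A$, integers $j_k\ge1$ for $k\in B$, and $c>0$. Let $E_c=\{\min_{k\in B}\tau_k\ge c\}$. By \eqref{eq:factor} and \eqref{eq:nofeedback},
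\[
\E_h\Big[\prod_{k\in B}\mathrm{He}_{j_k}(Z_k(h));E_c\Big]
=\Big(\prod_{k\in B}\frac{\partial^{j_k}}{\partial h_k^{j_k}}\Big)\E_h\Big[\prod_{k\in B}\tau_k^{-j_k/2};E_c\Big]=0 .
\]
Multiply by $\prod_k(it_k)^{j_k}/j_k!$, with $t_k$ real, and sum over all $j_k\ge1$. The series is dominated, since $|\mathrm{He}_j(y)|\le\E(|y|+|G|)^j$ and $Z_k(h)$ has all exponential moments on $E_c$. We get
\[
\E_h\Big[\prod_{k\in B}\big(e^{it_kZ_k(h)+t_k^2/2}-1\big);E_c\Big]=0 .
\]
The integrand is bounded, so we may let $c\to0$ and remove $E_c$. Summing over $B\subseteq A$, with the empty set contributing $1$, gives $\E_h\prod_{k\in A}e^{it_kZ_k(h)+t_k^2/2}=1$. This is the local CLT.\qed

\subsection{Proof of Theorem \ref{thm:cover}}

Let $J$ be the interval in the statement, and fix the coordinates of $h$ other than $h_k$. Put $\Delta_x(h_k)=\P_h(|Z_k(h)|>x)-\P(|G|>x)$. By the portmanteau theorem, $\Delta_x\le0$ for $x\in J$.

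\medskip\noindent\textbf{Step 1. Coverage is exact for $x\in J$.}
Let $w$ solve $w''(y)=\varphi(y)\big(1_{\{|y|>x\}}-\P(|G|>x)\big)$, with $w$ and $w'$ vanishing at $-\infty$. The right-hand side is even and has integral zero, so $w$ is even and $w'(0)=0$. On $(-\infty,0]$, $w'$ first increases and then decreases to $0$. Hence $w\ge0$. Moreover, $w$, $w'$ and $w''$ are bounded in absolute value by a multiple of $\varphi$. The function
\[
h_k\mapsto\E_h\Big[\frac{w(Z_k(h))}{\tau_k\,\varphi(Z_k(h))}\Big]
=\E_0\Big[L'\,\frac{w(Z_k-h_k\sqrt{\tau_k})}{\tau_k\,\varphi(Z_k)}\Big]
\]
is therefore finite and nonnegative, and its second derivative in the sense of distributions is $\Delta_x\le0$. A nonnegative concave function on $\R$ is constant. So $\Delta_x=0$ almost everywhere.

\medskip\noindent\textbf{Step 2. Coverage is exact for all $x$.}
Let $\psi$ be the density of $\N(\mu,1/(2K))$ and let $s=\tau_k^{-1/2}$. When $h_k$ is drawn from $\psi$, a change of variables in \eqref{eq:factor} shows that $Z_k(h)$ has density
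\[
y\mapsto\varphi(y)\,\E_0\Big[L'\,\frac{s\,\psi(s(Z_k-y))}{\varphi(Z_k)}\Big].
\]
Since $1/K\le s^2\le1/c$, the fraction is bounded uniformly in $Z_k$, in $s$, and in complex $y$ in any bounded set. The density is thus entire, and $x\mapsto\int\psi\,\Delta_x$ is analytic on $(0,\infty)$. It vanishes on $J$, hence everywhere. This holds for all $\mu$, and Gaussian convolution is injective on bounded functions. So $\Delta_x=0$ almost everywhere for each $x>0$. Using rational $x$, we conclude that $|Z_k(h)|$ has the law of $|G|$ for almost every $h_k$.

\medskip\noindent\textbf{Step 3.}
The function $\kappa$ of Lemma~\ref{lem:radon} is even in its second variable. The necessity argument for $B=\{k\}$ therefore uses only the conclusion of Step~2. It shows that the law of $\tau_k$ does not depend on $h_k$. The local CLT follows from the sufficiency part of Theorem~\ref{thm:clt}.\qed

\subsection{Proofs of the Corollaries}

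\begin{proof}[Proof of Corollary \ref{cor:benefit}]
By Theorem~\ref{thm:clt}, $m_k(h)=\E_h\tau_k$ does not depend on $h_k$. Under the prior, it is independent of $h_k$. Since $\sum_km_k=K$, the average of $\sum_kh_km_k(h)$ is $K\mu$. Now take the $h_k$ uniform on $\{-a,a\}$. The average regret divided by $\sigma(\theta)\sqrt{Kn}$ tends to the average of $\max_kh_k$, which is $a(1-2^{1-K})$. The constant $a$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:four}]
Let $m(h)=\E_hf(\tau)$ with $f$ bounded. Any $K-1$ coordinates determine $\tau$. For $K=2$, \eqref{eq:nofeedback} gives $\nabla m=0$. For $K=3$, it shows that all mixed second derivatives vanish, so $m(h)=\sum_km_k(h_k)$. Condition~C gives $\sum_km_k'(h_k)=0$ for all $h$. Hence $m$ is affine and, being bounded, constant.

For $K\ge4$, first give $n/K$ patients to each arm other than $3$ and $4$, up to rounding. Split the rest between arms $3$ and $4$ in the ratio $3:1$ or $1:3$, according to the sign of $\hat\theta_{n,1}-\hat\theta_{n,2}$. This design satisfies Condition~C. Conditioning on the first stage gives the local CLT, and the law of $\tau$ depends on $h_1-h_2$.
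\end{proof}

\section{Supporting Proofs for Pearson's Test}\label{app:pearson}

Let $F$ be the distribution function of $(\chi^2_d)^{1/2}$, and let $F_*=\min(F,1-F)$. We will use the following observation twice: if $R$ is bounded and $\int R\,dF=0$, then
\begin{equation}\label{eq:tails}
\Big|\int_r^\infty R\,dF\Big|\le\|R\|_\infty F_*(r)\qquad\text{for all }r>0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:conservation}}

By Lemma~\ref{lem:invariant}, $\P_h(Q\le r^2)=\E_0[\tilde L(h);Q\le r^2]$, where $\tilde L(h)=\exp(h\cdot Y-h^\top Ch/2)$. A Gaussian integral gives
\begin{equation}\label{eq:M}
M:=(2\pi)^{-d/2}\int_H\tilde L(h)\,dh=e^{Q/2}\prod_k\tau_k^{-1/2}.
\end{equation}
If some $\tau_k=0$, then $\tilde L$ is constant in the direction $Pe_k$, where $e_k$ is the $k$th basis vector, and both sides are infinite. Since $\sum_k\tau_k=K$, we have $\prod_k\tau_k\le1$, with equality only at $\tau=\one$. By Tonelli's theorem and exact calibration,
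\[
\int_H\P_h(Q\le r^2)\,dh\ \ge\ (2\pi)^{d/2}\,\E_0[e^{Q/2};Q\le r^2]=\vol\{v\in H:|v|\le r\}.
\]
Equality holds exactly when $\tau=\one$ a.s.\ on $\{Q\le r^2\}$. In particular it holds for equal randomization.\qed

\subsection{Proof of Theorem \ref{thm:oracle}}

In the statements on power we write $r=r_\delta$, so that $\log(1/\delta)\sim r^2/2$.

\medskip\noindent\textbf{Part (i).}
Let $h=rg$ and $c=(\max_kh_k+\min_kh_k)/2$. Then $\sum_k\tau_k(h_k-c)^2\le r^2I^*(g)$, and
\[
\log\frac{L(h)}{L(c\one)}=W+\frac12\sum_k\tau_k(h_k-c)^2,\qquad W=\sum_k(h_k-c)(S_k-\tau_kh_k).
\]
The identity $\E_0L(h+t(h-c\one))=1$ gives $\E_he^{tW}\le e^{t^2r^2I^*(g)/2}$. So for every $\eta>0$, the power is at most
\[
\delta\,e^{r^2I^*(g)/2+\eta r^2}+\P_h(W>\eta r^2),
\]
and the second term tends to $0$. The first tends to $0$ if $I^*(g)+2\eta<1$.

\medskip\noindent\textbf{Part (ii), power.}
The two selected arms $i,j$ have share $T=\beta+(1-\beta)K/2$. At $h=rg$, with probability tending to one, they are a maximizer and a minimizer of $g$. The estimates $x_k=S_k/\tau_k$ equal $h_k+O_p(1)$. Hence
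\[
Q=\min_c\sum_k\tau_k(x_k-c)^2\ge\frac T2(x_i-x_j)^2\ge r^2\big((1-\beta)I^*(g)+o_p(1)\big).
\]

\medskip\noindent\textbf{Part (ii), validity.}
Work under $\P_0$, and first consider the fixed design that always selects arms $1$ and $2$. For that design $Z\sim\N(0,I_K)$ and $Q=|V|^2$, where $V$ is the projection of $Z$ on the hyperplane orthogonal to $\sqrt\tau=(\sqrt{\tau_k})_k$. With $a=\sqrt{\beta/T}$, the standardized first-stage means are
\[
X_j=aZ_j+\sqrt{1-a^2}\,G_j\quad(j=1,2),\qquad X_k=Z_k\quad(k\ge3),
\]
where $G_1,G_2$ are independent standard normal variables, independent of $Z$. The design $\mathrm{BW}(\beta)$ selects this pair when all $X_k$, $k\ge3$, lie between $X_1$ and $X_2$. Adding a multiple of $\sqrt\tau$ to $Z$ shifts all $X_k$ equally, so we may replace $Z$ by $V$ in this event. By symmetry among the pairs, the law of $\sqrt Q$ under $\mathrm{BW}(\beta)$ is $\varrho_\beta\,dF$, where
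\[
\varrho_\beta(r)=\binom K2\P\Big(\text{all }ru_k,\ k\ge3,\text{ lie between the two numbers }aru_j+\sqrt{1-a^2}\,G_j,\ j=1,2\Big).
\]
Here $u$ is uniform on the unit sphere of $(\sqrt\tau)^\perp$.

As $\beta\to0$, we have $a\to0$, and $u$ converges in law to the uniform distribution on the unit sphere of $(e_1+e_2)^\perp$. If also $r\to r_0<\infty$, then $\varrho_\beta(r)$ tends to
\[
\varrho_0(r_0)=K(K-1)\,\E\Big[\Phi\big(r_0\min_{k\ge3}u_k\big)\,\Phi\big(-r_0\max_{k\ge3}u_k\big)\Big].
\]
If instead $r\to\infty$, then $\varrho_\beta(r)\to0$, because the event requires $|u_3|\le a+\max_j|G_j|/r$. The function $\varrho_0$ is continuous and tends to $0$ at infinity. So $\varrho_\beta\to\varrho_0$ uniformly on $[0,\infty)$, and $\int\varrho_0\,dF=1$.

For real numbers $x\le y$, not both zero, the function $r\mapsto\log\Phi(rx)+\log\Phi(-ry)$ is strictly concave and has nonpositive derivative at $0$. Hence $\varrho_0$ is strictly decreasing, and $\int_r^\infty(\varrho_0-1)\,dF<0$ for all $r>0$. The ratio of this integral to $F_*(r)$ tends to $1-\varrho_0(0)<0$ at zero and to $-1$ at infinity. It is therefore at most $-c_0$ for some $c_0>0$. By \eqref{eq:tails},
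\[
\P_0(Q>r^2)-(1-F(r))\le\big(\|\varrho_\beta-\varrho_0\|_\infty-c_0\big)F_*(r),
\]
which is negative for all $r>0$ once $\beta$ is small.

\medskip\noindent\textbf{Part (iii).}
After rescaling, Theorem~\ref{thm:conservation} gives $\int_H\P_{rg}(Q\le r^2)\,dg\ge\vol\{|g|\le1\}$. On $H$ we have $h^\top Ch=\min_t\sum_k\tau_k(h_k-t)^2\ge c|h|^2$. On $\{Q\le r^2\}$,
\[
\log\tilde L(h)\le r|C^{1/2}h|-|C^{1/2}h|^2/2 .
\]
So the integrand is at most $e^{-c|g|^2/4}$ when $r\ge1$ and $\sqrt c\,|g|\ge4$. By dominated convergence, the integral over the complement of $\Omega$ tends to $0$. This gives the volume bound. Finally, $\{I^*\le1\}$ is a polytope contained in the unit ball of $H$, and $d\ge2$. Its volume is strictly smaller than that of the ball, and the same holds for $\{(1-\beta)I^*\le1\}$ when $\beta$ is small.\qed

\subsection{First Variation of a Late Targeting Strategy}

We write $\pi=(\one+b)/K$. Let $\mathcal B$ be the class of smooth maps $b:H\to H$ such that $\inf_{v,k}b_k(v)>-1$ and $\sup_v(1+|v|)^j|\nabla^jb(v)|<\infty$ for all $j\ge0$. For $v=ru$ with $|u|=1$, define
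\[
\Gamma(r,u)=\sum_kb_k(v)u_k^2,\qquad W(r,u)=P\big(b_k(v)u_k\big)_{k}-\Gamma(r,u)\,u .
\]
The vector $W$ is orthogonal to $u$. Let $\bar\Gamma(r)$ be the average of $\Gamma(r,\cdot)$ on the unit sphere, and let $d\varsigma$ denote surface measure.

\begin{lemma}\label{lem:variation}
Let $b\in\mathcal B$. Under $\mathrm{LTS}(\eps,(\one+b)/K)$, uniformly in $\delta$ and in $h$ in bounded subsets of $H$,
\[
\P_h(Q>r_\delta^2)=\Pi_\delta(|h|^2)+\eps D^b(h,r_\delta)+O(\eps^2),
\]
where
\begin{equation}\label{eq:D}
D^b(h,r)=\frac12\int_{|v|=r}\varphi_h(v)\Big(\Gamma\,u\cdot h+2W\cdot h-r^{-d}\partial_r(r^d\Gamma)\Big)d\varsigma(v).
\end{equation}
At $h=0$, the remainder is $O(\eps^2F_*(r_\delta))$. The constants depend on $b$ only through the bounds of order $j\le4$ in the definition of $\mathcal B$.
\end{lemma}

\begin{proof}
\textbf{Step 1. An exact density.}
Let $n_k=Pe_k/|Pe_k|$, and note that $|Pe_k|^2=d/K$. Consider the fixed design that always selects arm $k$. Let $X'$ be the vector of final sample means, on the scale on which the first-stage means are $X\sim\N(\sqrt{1-\eps}\,h,I_K)$. Then
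\[
X=X'+\Big(\frac{K\eps}{1+d\eps}\Big)^{1/2}Ge_k ,
\]
with $G$ independent of $X'$. So $PX'$ has covariance $I-s\,n_kn_k^\top$ on $H$, where $s=d\eps/(1+d\eps)$. We have $Q=|V|^2$ for $V=(I-s\,n_kn_k^\top)^{-1/2}PX'$. This vector has law $\N(\mu_k,I)$, and
\begin{align*}
\mu_k&=\sqrt{1-\eps}\,\big(h+(\sqrt{1+d\eps}-1)(n_k\cdot h)\,n_k\big),\\
z&=V+\big((\sqrt{1-s}-1)(n_k\cdot V)+\sqrt s\,G\big)n_k .
\end{align*}
Thus $\E[\pi_k(z)\mid V]=(T_k\pi_k)(V)$, where $T_k$ is the Ornstein--Uhlenbeck semigroup with generator $\mathcal L_k=(n_k\cdot\nabla)^2-(n_k\cdot v)(n_k\cdot\nabla)$, at time $t=\frac12\log(1+d\eps)$. Summing over the selected arm, we find that under the Late Targeting Strategy $Q=|V|^2$, where $V$ has density
\[
f_h=\sum_k(T_k\pi_k)\,\varphi_{\mu_k}.
\]

\noindent\textbf{Step 2. Expansion.}
Since $b\in\mathcal B$, the functions $\mathcal L_k\pi_k$ and $\mathcal L_k^2\pi_k$ are bounded. So $T_k\pi_k=\pi_k+t\mathcal L_k\pi_k+O(t^2)$ in the supremum norm. Also $\mu_k=h+\frac\eps2(Kh_kPe_k-h)+O(\eps^2)$. Write $\partial_k=(Pe_k)\cdot\nabla$. Then
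\begin{align*}
f_h&=\varphi_h+\frac\eps2\,\varphi_h\sum_k\big(\partial_k^2b_k-v_k\partial_kb_k+b_kh_k(v_k-h_k)\big)+R\\
&=\varphi_h+\frac\eps2\sum_k\partial_k\big(\varphi_h(\partial_kb_k-h_kb_k)\big)+R,
\end{align*}
with $\|R\|_{L^1}=O(\eps^2)$ and $\int R=0$. At $h=0$ all $\mu_k$ vanish, so $R/\varphi_0$ is uniformly $O(\eps^2)$. Applying \eqref{eq:tails} to its spherical average gives the sharper remainder.

\medskip\noindent\textbf{Step 3. The boundary term.}
By the divergence theorem, the coefficient of $\eps$ in $\int_{|v|>r}f_h$ is
\[
\frac12\int_{|v|=r}\varphi_h\sum_ku_k(h_kb_k-\partial_kb_k)\,d\varsigma .
\]
The first sum is $\Gamma u\cdot h+W\cdot h$. For the second, compute the divergence of $\Gamma u+W=P(b_ku_k)_k$ in two ways. Using $\partial_ku_k=(d/K-u_k^2)/r$ and $\sum_kb_k=0$, we get
\[
\sum_ku_k\partial_kb_k-\frac\Gamma r=\partial_r\Gamma+\frac{d-1}r\,\Gamma+\dv_\varsigma W,
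\]
where $\dv_\varsigma$ is the divergence on the sphere of radius $r$. Finally, integration by parts on that sphere gives $-\int\varphi_h\dv_\varsigma W\,d\varsigma=\int\varphi_hW\cdot h\,d\varsigma$. This proves \eqref{eq:D}.
\end{proof}

\begin{lemma}[Validity at all levels]\label{lem:valid}
Let $K\ge3$, and let $b\in\mathcal B$ be such that $r^d\bar\Gamma(r)$ is nondecreasing. For all small $\eps$, there is a valid Late Targeting Strategy with burn-in $1-\eps$ whose power is $\Pi_\delta(|h|^2)+\eps D^b(h,r_\delta)+O(\eps^2)$, uniformly in $\delta$ and in bounded $h$.
\end{lemma}

\begin{proof}
By \eqref{eq:D}, $D^b(0,r)=-\frac12F'(r)\,r^{-d}(r^d\bar\Gamma)'\le0$. Let
\[
b^\circ_k(v)=\frac{v_k^2-|v|^2/K}{1+|v|^2},\qquad\nu(u)=\sum_k\Big(u_k^2-\frac1K\Big)^2 .
\]
The function $\nu$ has finitely many zeros on the unit sphere of $H$. As $d\ge2$, its average $\bar\nu$ is positive. For $b^\circ$ we have $\bar\Gamma=\bar\nu r^2/(1+r^2)$, so
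\[
D^{b^\circ}(0,r)\le-\frac{d\bar\nu}2\,F'(r)\,\frac r{1+r^2}\le-c_1F_*(r)
\]
for some $c_1>0$. The last step uses $F(r)\sim rF'(r)/d$ at zero and $1-F(r)\sim F'(r)/r$ at infinity.

For small $\eta\ge0$, we have $b+\eta b^\circ\in\mathcal B$. Since $D^b$ is linear in $b$, Lemma~\ref{lem:variation} gives a constant $c_2$, independent of $\eta$, such that the corresponding design satisfies
\[
\P_0(Q>r_\delta^2)-\delta\le(c_2\eps^2-c_1\eta\eps)F_*(r_\delta)\qquad\text{for all }\delta .
\]
Take $\eta=c_2\eps/c_1$. This changes the power expansion by $O(\eps^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}

Let $p_k(u)=\prod_{j\ne k}u_j$ and $p=\sum_kp_k$. The polynomial $p$ does not vanish identically on $H$. Indeed, at $u=(d,-1,\dots,-1)$ we have $\sum_k1/u_k=1/d-d\ne0$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ on $[r_{\delta_2}/2,\infty)$. Define
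\[
b_k(ru)=a\,\zeta(r)\,r^{-d}\,p(u)\big(p(u)-Kp_k(u)\big).
\]
The coordinates of $b$ sum to zero, and $b\in\mathcal B$ for small $a>0$. The product $u_kp_k(u)$ does not depend on $k$, so $P$ removes it. Therefore $W=0$ and $r^d\Gamma=a\zeta(r)p(u)^2$, and Lemma~\ref{lem:valid} applies.

For $r\ge r_{\delta_2}$, the last term of \eqref{eq:D} vanishes. Since $p^2$ is even, pairing $u$ with $-u$ gives
\[
D^b(h,r)=\frac{a\,e^{-|h|^2/2}}{2r^d}\int_{|v|=r}\varphi_0(v)\,p(u)^2\,(u\cdot h)\sinh(r\,u\cdot h)\,d\varsigma(v).
\]
This is positive for $h\ne0$, and bounded below on the compact set of pairs $(h,r_\delta)$ in the statement. Fix $\eps$ so small that $\eps D^b$ exceeds twice the $O(\eps^2)$ remainder on that set. Then choose $\eta$ small.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Write $r=r_\delta$ and $\Pi=\Pi_\delta$, and let $\avg$ denote the uniform average over $\{h\in H:|h|^2=\lambda\}$. Differentiating $\Pi(t^2\lambda)=\int_{|v|>r}\varphi_{th}$ at $t=1$ and using the divergence theorem gives
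\begin{equation}\label{eq:slope}
\lambda\Pi'(\lambda)=\frac12\int_{|v|=r}\varphi_h\,u\cdot h\,d\varsigma\qquad\text{when }|h|^2=\lambda .
\end{equation}
In parts (i) and (iii) we use the decomposition $S=\sqrt{1-\eps}\,X+U$, $\tau=(1-\eps)\one+t$ of Lemma~\ref{lem:limit}. It shows that $U/\sqrt\eps$ is sub-Gaussian given $X$, uniformly over designs.

\medskip\noindent\textbf{Part (i).}
Let $L_0(h)=\exp(\sqrt{1-\eps}\,h\cdot z-(1-\eps)\lambda/2)$, and write $z=\rho u$ with $|u|=1$. The average $\avg L_0(h)$ is a strictly increasing function of $\rho$. Let $c$ be its value at $\rho=r$, and put
\[
\Lambda_0(\rho)=\avg L_0(h)-c,\qquad\Lambda=\avg L(h)-c .
\]
A test of level at most $\delta$ has average power at most $c\delta+\E_0\Lambda_+$. Moreover, $c\delta+\E_0(\Lambda_0)_+=\Pi((1-\eps)\lambda)$.

By symmetry, $\avg[hL_0(h)]=a(\rho)u$, where $a=\Lambda_0'/\sqrt{1-\eps}$. Therefore
\[
\Lambda=\Lambda_0+a\,u\cdot U+R,\qquad
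R=\avg\Big[L_0(h)\big(e^{h\cdot U-\sum_kt_kh_k^2/2}-1-h\cdot U\big)\Big].
\]
By Lemma~\ref{lem:limit} and Taylor's formula, $\E_0[R\mid X]=0$ and $\E_0R^2=O(\eps^2)$. We also have
\[
\big|\Lambda_+-(\Lambda_0+a\,u\cdot U)_+-R1_{\{\Lambda_0>0\}}\big|\le|R|\,1_{\{|a\,u\cdot U|+|R|\ge|\Lambda_0|\}} .
\]
The probability of the last event tends to $0$ uniformly over designs. By the Cauchy--Schwarz inequality, $\E_0\Lambda_+=\E_0(\Lambda_0+a\,u\cdot U)_++o(\eps)$.

We now add independent noise, as \citet{armstrong} does. Since $\sum_kt_ku_k^2\le K\eps|u|_\infty^2$, we can form
\[
u\cdot U+\Big(K\eps|u|_\infty^2-\sum_kt_ku_k^2\Big)^{1/2}G .
\]
By \eqref{eq:conditional}, its moment generating function given $X$ is that of $\N(0,K\eps|u|_\infty^2)$. Let $s=\sqrt{K\eps}\,|u|_\infty a(\rho)$. Jensen's inequality gives
\[
\E_0(\Lambda_0+a\,u\cdot U)_+\le\E_0(\Lambda_0+sG)_+=\E_0(\Lambda_0)_++\E_0\big[s\,\Psi(\Lambda_0/s)\big],
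\]
where $\Psi(x)=\E(x+G)_+-x_+$ satisfies $0\le\Psi\le\varphi$ and $\int\Psi=1/2$.

On $\{|\rho-r|>r/2\}$, the ratio $|\Lambda_0|/a$ is bounded below, because $|\Lambda_0|$ is bounded below and $a\le\sqrt\lambda(\Lambda_0+c)$. This region makes an exponentially small contribution. On its complement, $\Lambda_0'$ is bounded above and below. The substitution $\rho=r+\sqrt\eps\,y$ and dominated convergence then give
\[
\frac1\eps\,\E_0\big[s\,\Psi(\Lambda_0/s)\big]\to\frac12\int_{|v|=r}K|u|_\infty^2\,\avg[\varphi_h(v)\,u\cdot h]\,d\varsigma(v)=\gamma_K\,\lambda\Pi'(\lambda).
\]
The last step uses \eqref{eq:slope} and the fact that the average does not depend on $u$. Adding $\Pi((1-\eps)\lambda)=\Pi(\lambda)-\eps\lambda\Pi'(\lambda)+o(\eps)$ proves (i).

\medskip\noindent\textbf{Part (ii).}
Fix a small $\eta>0$. We first obtain the right average power. Approximate the map $u\mapsto Ke_{\arg\max_k|u_k|}-\one$ in $L^1$ by a smooth map $b^1$ from the unit sphere to $H$ with $b^1_k>-1$. Do this so that the average of $\sum_kb^1_ku_k^2$ is at least $\gamma_K-1-\eta>0$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ on $[r/2,\infty)$. Let $\vartheta$ be a smooth bump with values in $[0,1]$ and $\vartheta(r)=1$. Put
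\[
A(\rho)=\zeta(\rho)\exp\Big(-d\int_0^\rho\frac{\vartheta(x)}x\,dx\Big),\qquad b(\rho u)=A(\rho)\,b^1(u).
\]
Then $b\in\mathcal B$, and $\rho^dA(\rho)$ is nondecreasing with zero derivative at $r$. If the bump is narrow, $A(r)\ge1-\eta$. Now $\avg[\varphi_h(ru)h]$ is a constant multiple of $u$, and $W\perp u$. So \eqref{eq:D} and \eqref{eq:slope} give
\[
\bar D:=\avg D^b(h,r)\ge(1-\eta)(\gamma_K-1-\eta)\,\lambda\Pi'(\lambda).
\]

Next we equalize the gain over directions. For a function $\omega$ on the unit sphere and $|h|^2=\lambda$, let
\[
\mathcal K\omega(h)=\frac12\int_{|v|=r}\varphi_h(v)\,\omega(u)\,d\varsigma(v).
\]
By the Funk--Hecke formula, $\mathcal K$ multiplies spherical harmonics of degree $j$ by a positive multiple of the modified Bessel function $I_{j+d/2-1}(r\sqrt\lambda)$, which is positive. The continuous function $\bar D-D^b(\cdot,r)$ has mean zero, so it is a uniform limit of finite sums of harmonics of degree at least one. Hence there is a smooth $\omega$ of mean zero such that
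\[
\sup_{|h|^2=\lambda}\big|D^b(h,r)+\mathcal K\omega(h)-\bar D\big|<\eta .
\]
The operator $\mathcal K$ is bounded from $L^1$ to $L^\infty$. So we may also assume that $\omega$ vanishes near the finitely many zeros of the function $\nu$ from the proof of Lemma~\ref{lem:valid}.

Take $\zeta_1\in C_c^\infty((0,\infty))$ with $\zeta_1(r)=0$ and $\zeta_1'(r)=1$, and set
\[
b'_k(\rho u)=-\zeta_1(\rho)\,\omega(u)\,\frac{u_k^2-1/K}{\nu(u)} .
\]
Choosing $\|\zeta_1\|_\infty$ small ensures $b+b'\in\mathcal B$. For $b'$ we have $\Gamma=-\zeta_1\omega$, so $\bar\Gamma=0$ and $D^{b'}(h,r)=\mathcal K\omega(h)$. Lemma~\ref{lem:valid}, applied to $b+b'$, gives valid designs with minimum power at least $\Pi(\lambda)+\eps(\bar D-\eta)-O(\eps^2)$. Letting $\eta\to0$ slowly with $\eps$ proves (ii).

\medskip\noindent\textbf{Part (iii).}
By Lemma~\ref{lem:invariant}, the average type~II error is $\E_0[\tilde\Lambda;Q\le r^2]$, where $\tilde\Lambda=\avg\tilde L(h)$. At $\tau=\one$, $\tilde\Lambda$ is a smooth function $\ell(|Y|)$. Choose constants $a_0,a_1$ such that $\ell(\rho)-a_0-a_1e^{\rho^2/2}$ and its derivative vanish at $\rho=r$. With $M$ as in \eqref{eq:M}, put $R=\tilde\Lambda-a_0-a_1M$. Then
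\[
\E_0[\tilde\Lambda;Q\le r^2]=\E_0[a_0+a_1M;Q\le r^2]+\E_0[R;|z|\le r]+\E_0\big[R\,(1_{\{Q\le r^2\}}-1_{\{|z|\le r\}})\big].
\]
We show that each term is independent of the design up to $o(\eps)$. This suffices, because equal randomization is one of the designs considered.

The numbers $\tau_k-1$ are $O(\eps)$ and sum to zero, so $M=e^{Q/2}(1+O(\eps^2))$. By exact calibration, the first term is independent of the design up to $O(\eps^2)$.

For the second term, note that $\E_0[\tilde L(h);|z|\le r]=\P_h(|z|\le r)$. This does not depend on the design and is integrable over $H$. So the second term is finite and independent of the design.

For the third term, let $\xi=|X|+|U|/\sqrt\eps$, which is uniformly sub-Gaussian. We have $C=I+O(\eps)$ on $H$, and both $|Y-z|$ and $|\sqrt Q-|z||$ are $O(\sqrt\eps\,\xi)$. Suppose that the two indicators differ.
\begin{itemize}
\item If $\xi\le\eps^{-1/8}$, then $|z|$ and $|Y|$ are within $O(\eps^{3/8})$ of $r$. This has probability $O(\eps^{3/8})$. Since $R$ is smooth in $(Y,\tau)$, the choice of $a_0,a_1$ gives $R=O((|Y|-r)^2+\eps)=O(\eps^{3/4})$. The contribution is $O(\eps^{9/8})$.
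\item If $\xi>\eps^{-1/8}$, we use $\sqrt Q\le r+O(\sqrt\eps\,\xi)$ and $\tilde\Lambda\le e^{Q/2}$. These give $|R|\le c_3e^{c_3\eps\xi^2}$ for a constant $c_3$. By the sub-Gaussian tail of $\xi$, the contribution is smaller than any power of $\eps$.
\end{itemize}
The third term is therefore $O(\eps^{9/8})$, which proves (iii).\qed

\section{Technical Lemmas}

\begin{lemma}[Limit likelihood]\label{lem:limit}
For all $h$, $\E_0L(h)=1$, and the limit law under $\P_{n,h}$ is given by \eqref{eq:L}. Almost surely, $S_k=0$ on $\{\tau_k=0\}$ and $Z_k=S_k/\sqrt{\tau_k}$ on $\{\tau_k>0\}$.

If the design has burn-in $1-\eps$, then $S=\sqrt{1-\eps}\,X+U$ and $\tau=(1-\eps)\one+t$, where $X\sim\N(0,I_K)$ under $\P_0$, $t_k\ge0$, $\sum_kt_k=K\eps$, and almost surely
\begin{equation}\label{eq:conditional}
\E_0\big[e^{h\cdot U-\sum_kt_kh_k^2/2}\,\big|\,X\big]=1\qquad\text{for all }h\in\R^K .
\end{equation}
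\end{lemma}

\begin{proof}
The allocation probabilities cancel in $L_n(h)=d\P_{n,h}/d\P_{n,0}$. The natural parameter of arm $k$ moves by $\sqrt{K/n}\,(h_k+o(1))/\sigma(\theta_k)$, and the Kullback--Leibler divergence of one observation is $K(h_k^2+o(1))/(2n)$. Hence
\[
\log L_n(h)=h\cdot S_n-\frac12\sum_k\tau_{n,k}h_k^2+o_p(1).
\]
Each factor of $L_n(h)$ has conditional second moment $1+O(1/n)$, so $L_n(h)$ is bounded in $L^2$. Uniform integrability gives the first two claims. In particular $\E_0e^{h\cdot S}\le e^{K|h|^2/2}$. Since $\E_0[e^{cS_k};\tau_k=0]\le1$ for all $c\in\R$, we have $S_k=0$ on $\{\tau_k=0\}$. The formula for $Z_k$ follows by continuity.

Apply the same argument to the burn-in alone. This identifies the moment generating function of $X$. The likelihood ratio of the remaining patients has conditional mean one given the burn-in, and is also bounded in $L^2$. Testing it against bounded continuous functions of the burn-in statistic and passing to the limit gives \eqref{eq:conditional} for each $h$. The identity extends from rational $h$ to all $h$ by conditional dominated convergence.
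\end{proof}

\begin{lemma}[Invariant likelihood]\label{lem:invariant}
Under Condition C, let $f\ge0$ be a measurable function of the vector appearing in that condition. Then $\E_hf=\E_0[f\tilde L(h)]$, where $\tilde L(h)=\exp(h\cdot Y-h^\top Ch/2)$.
\end{lemma}

\begin{proof}
Let $\bar h=\tau\cdot h/K$, so that $|\bar h|\le m:=|h|_\infty$. Expanding the square in \eqref{eq:L} gives $L(h+c\one)=\tilde L(h)\,L((c+\bar h)\one)$. By Condition~C, for $T>m$,
\[
2T\,\E_hf=\int_{-T}^T\E_0[fL(h+c\one)]\,dc=\E_0\Big[f\tilde L(h)\int_{-T+\bar h}^{T+\bar h}L(c\one)\,dc\Big].
\]
The interval of integration contains $[-T+m,T-m]$ and is contained in $[-T-m,T+m]$. By Condition~C again, $\E_0[f\tilde L(h)L(c\one)]=\E_0[f\tilde L(h)]$ for every $c$. So the right-hand side lies between $2(T-m)\E_0[f\tilde L(h)]$ and $2(T+m)\E_0[f\tilde L(h)]$. Divide by $2T$ and let $T\to\infty$.
\end{proof}

\end{document}
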